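# The Exact Price of Efficient Bandit Learning in Two-Sided Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy trials are needed to find a stable matching with error probability $\delta$ when neither side of the market knows its preferences. Pagare, Bandyopadhyay and Juneja gave an efficient, asymptotically optimal algorithm for markets in which one side knows its preferences and the stable matching is unique. We drop both assumptions. The optimal constant $T^\star$ is then a minimum over possibly exponentially many stable matchings, and we determine how closely an efficient algorithm can approach it.

For Gaussian rewards, our polynomial-time algorithm uses $\rho\,T^\star\log(1/\delta)$ samples, where
$$\rho=\frac{3+2\sqrt2}{4}\approx1.457,$$
plus lower-order terms polynomial in the size of the market. The constant is best possible: under the Unique Games Conjecture, any smaller one implies $\mathsf{NP}\subseteq\mathsf{BPP}$. The same algorithm attains $T^\star$ exactly as $\delta\to0$, on every market and for every single-parameter exponential family. Our main tool is a variant of the lower bound program whose value is submodular on the lattice of stable matchings.

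## 1 Introduction

A platform that pairs workers with employers learns who suits whom only by arranging trials. Trials are noisy and costly, so the platform wants to stop early and announce a matching that no pair would abandon. Pagare, Bandyopadhyay and Juneja [1] treat this as a pure exploration problem in which one player–arm pair is tried per round. Their main result [1, Theorem 8] is that an Anchored Top-Two algorithm is asymptotically optimal when the arms know their preferences and there is only one stable matching.

For two-sided learning, [1] supports optimality by experiments and fluid heuristics. For several stable matchings, [1, Appendix J] observes that the lower bound optimizes over the whole stable matching lattice, and suggests that efficient algorithms may have to approximate it. This leads to our question: *how close to the lower bound can an efficient algorithm come on a general two-sided market?*

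The limit $\delta\to0$ alone cannot answer it, because a small enough $\delta$ leaves time to list every stable matching. We therefore ask for guarantees that take effect once $\log(1/\delta)$ is polynomial in the size of the market.

*Pure exploration problem*: Track-and-Stop [2] and game-based methods [3] are asymptotically optimal when the correct answer is unique. Degenne and Koolen [4] found the lower bound for several correct answers and matched it with Sticky Track-and-Stop, whose finite-confidence behavior is analyzed in [5]. That algorithm and the recent procedure of Wang and You [6] optimize over the set of answers, which here can be exponentially large. Our algorithm first explores and then verifies, a known scheme [7, 8]. What is new is how it chooses the matching to verify.

*Matching bandit problem*: Hosseini, Roy and Zhang [9] bound the cost of finding a stable matching under one-sided uncertainty. Athanasopoulos, George and Dimitrakakis [10] give elimination algorithms for the player-optimal matching under two-sided uncertainty. These bounds are stated in terms of gaps and do not give the optimal constant. In noiseless query models, minimum certificates for a side-optimal matching are NP-hard to compute [11].

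*Optimization over stable matchings*: Rotations encode stable matchings as the down-sets of a small poset [12]. This reduces various objectives to minimum cut or submodular minimization; see [13, 14] for recent examples. Our objective is the value of a convex program, and its hardness is what produces the constant $\rho$.

Our **contributions** are as follows.

- **Structure of the lower bound:** If each matched pair is charged separately for informing its player and its arm, the cost of verification rises by a factor of at most $\rho$ and becomes submodular (Lemma 2 and Theorem 3).
- **Algorithm:** We obtain the factor $\rho$ with polynomial lower-order terms for Gaussian rewards. The algorithm is also asymptotically optimal on all markets and for all exponential families (Theorem 5).
- **Matching hardness:** Under the complexity assumptions above, no efficient algorithm improves on $\rho$ (Theorem 6).

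*Roadmap*: Section 2 sets up the model. Section 3 presents the lower bound, the algorithm and its guarantees. Section 4 shows that the constant is sharp, and Section 5 concludes. Proofs are in the appendix.

*Limitations*: The constant is shown to be sharp for Gaussian rewards; other families lose an additional variance ratio in the polynomial guarantee. The lower-order terms are not optimized, and we report no experiments. Our algorithm is not a Top-Two rule, and we do not decide whether the rule ATT2 of [1] is optimal. Theorem 6 assumes the Unique Games Conjecture [15], a proof of which has been announced [16]. No other result depends on it.

## 2 Preliminaries

There are players $p_1,\dots,p_M$ and arms $a_1,\dots,a_K$, with $M\le K$ and $K\ge2$. In each round the decision maker picks one pair $e=(i,k)$. It observes a reward of mean $\mu_e$ for the player and a reward of mean $\eta_e$ for the arm. All rewards are independent. An instance is $\zeta=(\mu,\eta)$.

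Agents prefer larger means and have no ties, and an unmatched arm prefers any player to none. A matching $m$ is an injection from players to arms, also viewed as a set of pairs. It is stable if no player and arm prefer each other to what $m$ gives them. We write $\mathcal M_\zeta$ for the set of stable matchings.

Rewards belong to a known single-parameter exponential family whose means fill an open interval. If $V(x)$ is the variance at mean $x$, the KL divergence is $D(x,w)=\int_x^w (z-x)V(z)^{-1}dz$. "Gaussian" means $V\equiv1$. Throughout, $L=\log(1/\delta)$ and $\tau_\delta$ is the number of rounds.

**Definition.** An algorithm is *$\delta$-correct* if, on every instance, it announces an unstable matching with probability at most $\delta$.

Let $\Delta$ be the smallest difference between two means of the same agent, capped at $1$. The *size* of the market is
$$W=\max\{K,\,1/\Delta,\,\|\zeta\|_\infty\}.$$
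Let $J$ be a compact interval of means containing all entries of $\zeta$, and let $\kappa=\max_JV/\min_JV$. The algorithm knows neither $W$ nor $J$. The positive constants $c,C$ may change from line to line and depend only on the family and $J$. For Gaussians they are absolute and $\kappa=1$.

An algorithm is *efficient* if it is a randomized machine that reads binary digits of the rewards, and its running time through round $t$ is polynomial in $K$, $L$, $t$ and the lengths of the integer parts of the rewards.

We use two classical facts [12].

- **(F1)** All stable matchings use the same arms. Let $m,m'$ be stable. Giving each player the better of its two partners yields a stable matching $m\vee m'$, in which each arm has the worse of its two partners. The opposite choice yields a stable matching $m\wedge m'$. In particular, the two members of a pair of $m'$ cannot both strictly prefer $m$.
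- **(F2)** One can construct in polynomial time a poset $\Pi$ of at most $K^2$ rotations whose down-sets correspond bijectively to the stable matchings. Intersection and union correspond to $\vee$ and $\wedge$. The correspondence is computable in polynomial time, and the stable matchings can be listed with polynomial delay.

For $M<K$, (F2) follows by adding $K-M$ dummy players whom all arms rank last, in a common order.

## 3 Two-sided Learning

Let
$$\psi(x,z;u,t)=\inf_{x'\le z'}\{uD(x,x')+tD(z,z')\}.$$
Given a matching $m$, call each $e=(i,k)\notin m$ a *challenger*. Its *leaders* are $e'=(i,m(i))$ and $e''=(m^{-1}(k),k)$. As in [1], its index under an allocation $\mathbf t\ge0$ is
$$C_{m,e}(\zeta,\mathbf t)=\psi(\mu_{e'},\mu_e;t_{e'},t_e)+\psi(\eta_{e''},\eta_e;t_{e''},t_e),$$
where the second term is omitted if $a_k$ is unmatched. The index is concave, nondecreasing and positively homogeneous in $\mathbf t$. Define
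$$T_m(\zeta)=\min\{\|\mathbf t\|_1:\ C_{m,e}(\zeta,\mathbf t)\ge1\ \ \forall e\notin m\},\qquad T^\star=\min_{m\in\mathcal M_\zeta}T_m(\zeta).$$

The asymptotic part of the next statement is the bound of [4], stated for markets in [1]. We also need a version for finite $\delta$.

**Theorem 1 (Lower bound).** *For every $\delta$-correct algorithm and every $\varepsilon\in(0,1)$,*
$$\mathbb P_\zeta\big(\tau_\delta\le(1-\varepsilon)T^\star L\big)\le\delta+K^K(1+T^\star L)^{K^2}e^{-c\varepsilon^2L}.$$
*Consequently $\liminf_{\delta\to0}\mathbb E_\zeta[\tau_\delta]/L\ge T^\star$.*

**The Split Program.** Each $T_m$ is a convex program, so the difficulty lies in choosing $m$. Put
$$h(u,t)=\frac{ut}{u+t},\qquad A_e=\tfrac12(\mu_{e'}-\mu_e)_+^2,\qquad B_e=\tfrac12(\eta_{e''}-\eta_e)_+^2,$$
with $h(0,0)=0$, and with $B_e=0$ at an unmatched arm. The Gaussian index is $A_eh(t_{e'},t_e)+B_eh(t_{e''},t_e)$. Write $T^G_m$ for $T_m$ computed with this index.

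One sample of a leader informs both its player and its arm. We give up this sharing for leaders and keep it for challengers:
$$S_m=\min_{u,v,t\ge0}\Big\{\sum_iu_i+\sum_kv_k+\sum_{e\notin m}t_e:\ A_eh(u_i,t_e)+B_eh(v_k,t_e)\ge1\ \ \forall e=(i,k)\notin m\Big\}.$$

**Lemma 2.** *Every stable $m$ satisfies $T^G_m\le S_m\le\rho\,T^G_m$.*

**Theorem 3 (Submodularity).** *All stable $m,m'$ satisfy $S_{m\vee m'}+S_{m\wedge m'}\le S_m+S_{m'}$.*

**Corollary 4.** *Given rational means and $\varepsilon>0$, one can find a stable $\hat m$ with $S_{\hat m}\le\min_{m\in\mathcal M_\zeta}S_m+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Split-and-Verify Algorithm.** Let $\beta_0=L+4\log(1+L)+20$. In epoch $r=0,1,\dots$, set $\beta=2^r\beta_0$, $\varepsilon=\beta^{-1/4}$ and $s=\lceil\beta^{3/4}\rceil$.

1. *Explore.* Sample every pair $s$ times. Round the empirical means to multiples of $1/\lceil\beta\rceil$ to obtain $\hat\zeta$.
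2. *Choose candidates.* Take the matching that Corollary 4 returns on $\hat\zeta$. Add the first $\lceil\sqrt\beta\rceil$ stable matchings of $\hat\zeta$ listed by (F2), or all of them if there are fewer.
3. *Allocate.* For each candidate $m$, find $\mathbf t$ that is feasible for $T_m(\hat\zeta)$ and optimal up to an additive $\varepsilon$. Keep the pair $(m,\mathbf t)$ with the least $\|\mathbf t\|_1$.
4. *Verify.* Draw $N_e=s+\lceil(1+\varepsilon)^3\beta t_e\rceil$ fresh samples of every pair $e$. Let $\tilde\zeta$ be their empirical means.

The epoch is abandoned if an estimate leaves the interval of means, if $\hat\zeta$ has ties, if Steps 2–3 exceed $s$ operations, or if $\|\mathbf t\|_1>\beta$.

**Stopping Rule.** After Step 4, announce $m$ if $C_{m,e}(\tilde\zeta,\mathbf N)\ge\beta$ for all $e\notin m$. Otherwise begin the next epoch.

**Theoretical Guarantees.**

**Theorem 5.** *Split-and-Verify is $\delta$-correct and uses $O(\tau_\delta)$ arithmetic operations and evaluations of $D$. For Gaussian rewards it is efficient. On every two-sided instance and for every $\delta\in(0,1)$,*
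$$\mathbb E_\zeta[\tau_\delta]\le\kappa\rho\,T^\star L+C(T^\star+K^2)L^{3/4}+CW^C,\tag{1}$$
$$\mathbb E_\zeta[\tau_\delta]\le T^\star L+C(T^\star+K^2)L^{3/4}+C(W|\mathcal M_\zeta|)^C.\tag{2}$$
*In particular $\mathbb E_\zeta[\tau_\delta]/L\to T^\star$. Moreover, $\limsup_{\delta\to0}\tau_\delta/L\le T^\star$ almost surely when all runs use the same reward sequences.*

**Remarks.** (i) By (2), there is no loss in the leading constant, and the remainder is polynomial, whenever the market has polynomially many stable matchings. This includes all the two-sided instances considered in [1].

(ii) For one-sided learning, keep only the first term of each index, and only those challengers whose arm is unmatched or prefers the challenger's player to its partner. Omit the candidate from Corollary 4. The proofs of correctness, of (2) and of the almost sure bound are unchanged. So the guarantee of [1, Theorem 8] is recovered as well.

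## 4 Limits of Efficient Learning

Rewards are Gaussian in this section.

**Definition.** A $\delta$-correct algorithm is *$\alpha$-competitive* if for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, on every instance,
$$\mathbb E_\zeta[\tau_\delta]\le(\alpha+\varepsilon)T^\star L\qquad\text{whenever }L\ge C_\varepsilon W^{C_\varepsilon}.$$

Every challenger needs $t_e\ge1/(A_e+B_e)$, so $T^\star\ge1/(4W^2)$. Hence (1) shows that Split-and-Verify is $\rho$-competitive.

**Theorem 6 (The constant is sharp).** *Assume the Unique Games Conjecture, and let $1\le\alpha<\rho$.*

1. *It is NP-hard to approximate $T^\star$ within a factor $\alpha$, even if $M=K$ and all means are integers of absolute value at most $12K$.*
2. *No efficient algorithm is $\alpha$-competitive unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The constant comes from a simple comparison. A challenger with gap $1$ on both sides and two leaders of its own costs $3+2\sqrt2$. In a long chain of such challengers, neighbors share a leader and the cost per challenger falls to $4$. We construct markets in which it is hard to tell whether some stable matching arranges its difficult challengers in chains.

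## 5 Conclusion

Asymptotically optimal identification of a stable matching needs neither one informed side nor a unique stable matching. If both the computation and the lower-order terms must be polynomial, the best factor for Gaussian two-sided markets is $(3+2\sqrt2)/4$, under the assumptions of Theorem 6. The corresponding constant for other reward families is open. So is the question of whether a Top-Two rule can attain it.

## References

[1] T. Pagare, A. Bandyopadhyay, S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

[2] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[3] R. Degenne, W. M. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[4] R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.

[5] R. Poiani, M. Bernasconi, A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.

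[6] Q. Wang, W. You. Ranking-and-selection with multiple correct answers and non-answerable estimates. arXiv:2606.21889, 2026.

[7] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[8] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[9] H. Hosseini, S. Roy, D. Zhang. Putting Gale & Shapley to work: guaranteeing stability through learning. NeurIPS, 2024.

[10] A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. UAI, 2026. arXiv:2607.04824.

[11] E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. arXiv:2407.10170, 2024.

[12] D. Gusfield, R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

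[13] Y. Faenza, A. Foussoul, C. He. Minimum cut representability of stable matching problems. arXiv:2504.04577, 2025.

[14] Y. Sheng, Y. Yokoi. Stable matchings with minimum utility gap. arXiv:2607.07160, 2026.

[15] S. Khot. On the power of unique 2-prover 1-round games. STOC, 2002.

[16] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[17] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.

[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing* 9, 2013. arXiv:1206.3408.

# Appendix

## A Outline

- Appendix B records properties of the indexes and proves Theorem 1.
- Appendix C proves Lemma 2, Theorem 3 and Corollary 4.
- Appendices D and E prove Theorem 5.
- Appendix F proves Theorem 6.

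## B Lower Bound

**Lemma 7.** *There is $c_0>0$, depending only on the family and $J$ and absolute for Gaussians, such that the following hold.*

*(a) If $\varepsilon\in(0,1]$ and $\|\zeta'-\zeta\|_\infty\le c_0\varepsilon\Delta$, then $\zeta'$ and $\zeta$ induce the same preferences. Their indexes agree within a factor $1+\varepsilon$, and so do their values of $T_m$ and of $T_m^G$.*

*(b) For stable $m$, $(\min_JV)\,T_m^G\le T_m\le(\max_JV)\,T_m^G\le CW^4$.*

*Proof.* If $x\le z$ then $\psi(x,z;u,t)=0$. Otherwise the infimum is attained at $x'=z'\in[z,x]$, and a change of variables gives
$$\psi(x,z;u,t)=(x-z)^2\min_{w\in[0,1]}\Big\{u\int_w^1\frac{(1-r)\,dr}{V(z+r(x-z))}+t\int_0^w\frac{r\,dr}{V(z+r(x-z))}\Big\}.$$
In (a), the prefactor changes by a factor $1+O(c_0\varepsilon)$. So do the integrands, because $\log V$ is Lipschitz near $J$. For (b), bound $V$ by its extremes on $J$, and note that $\mathbf t\equiv4/\Delta^2$ is feasible for $T^G_m$. ∎

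*Proof of Theorem 1.* Fix a stable $m$ and a count vector $\mathbf N$ with $\|\mathbf N\|_1\le(1-\varepsilon)T^\star L$. Let $\mathcal E$ be the event that the algorithm stops with counts $\mathbf N$ and announces $m$. This event depends only on the internal randomness and on the first $N_f$ samples of each pair $f$.

By homogeneity, some challenger $e$ has $C_{m,e}(\zeta,\mathbf N)\le(1-\varepsilon)L$. Perturb the minimizers in its index slightly. This gives an instance $\zeta'$ without ties, with means arbitrarily near $J$, in which $e$ blocks $m$. We can arrange that the laws $P,Q$ of the above samples under $\zeta,\zeta'$ satisfy $\mathrm{KL}(P,Q)\le(1-\varepsilon/2)L$. Correctness gives $Q(\mathcal E)\le\delta$.

Let $b$ be the log-partition function. A single reward with natural parameters $\theta,\theta'$ and divergence $D$ contributes
$$\gamma D+\big[b(\theta+\gamma(\theta-\theta'))-b(\theta)-\gamma(\theta-\theta')b'(\theta)\big]$$
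to $\log\mathbb E_P(dP/dQ)^\gamma$. For $0<\gamma\le c$, Taylor's theorem bounds this by $\gamma(1+C\gamma)D$. Hölder's inequality now gives
$$P(\mathcal E)\le Q(\mathcal E)^{\frac\gamma{1+\gamma}}\big(\mathbb E_P(dP/dQ)^\gamma\big)^{\frac1{1+\gamma}}\le\exp\Big(-\frac{\gamma L}{1+\gamma}\big[1-(1+C\gamma)(1-\varepsilon/2)\big]\Big).$$
Taking $\gamma$ to be a small multiple of $\varepsilon$ yields $P(\mathcal E)\le e^{-c\varepsilon^2L}$. Sum over at most $K^K$ matchings and $(1+T^\star L)^{K^2}$ count vectors, and add $\delta$ for unstable announcements. The resulting bound tends to $0$ with $\delta$, which gives the asymptotic claim. ∎

## C The Split Program

### C.1 Proof of Lemma 2

Given a solution of $S_m$, give each leader $(i,k)$ the allocation $\max(u_i,v_k)$. This shows $T^G_m\le S_m$.

For the other inequality, let $\gamma=(1+\sqrt2)/2$, so that $\gamma^2=\gamma+\frac14=\rho$. We claim that
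$$h(\rho u/2+t/8,\ \gamma t)\ge h(u,t).\tag{3}$$
We use the identity $h(u,t)=\min_z\{uz^2+t(1-z)^2\}$. Given $z$, put $z'=\gamma z/\sqrt2$. Then $1-z'=(1-z)+\frac{2-\sqrt2}4z$, and $\frac1\gamma+8\big(\frac{2-\sqrt2}4\big)^2=1$. By Cauchy–Schwarz, $(1-z')^2\le\gamma(1-z)^2+z^2/8$. Hence
$$h(u,t)\le uz'^2+t(1-z')^2\le(\rho u/2+t/8)z^2+\gamma t(1-z)^2,$$
and minimizing over $z$ proves (3).

Now let $\mathbf t$ be optimal for $T^G_m$. Give each challenger $\gamma t_e$. Give each matched agent $\rho/2$ times the allocation of its matched pair, plus $1/8$ of the total allocation of its challengers. By (3) this is feasible for $S_m$. Each leader is charged $2\cdot\rho/2=\rho$ times its original allocation, and each challenger at most $\gamma+2/8=\rho$ times. ∎

### C.2 A single challenger

Fix reals $\mu,\eta$, and put $A=\frac12(x-\mu)_+^2$ and $B=\frac12(y-\eta)_+^2$. For $u,v>0$ with $Au+Bv>1$, let $\varphi(x,y,u,v)$ be the unique $t>0$ satisfying
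$$Ah(u,t)+Bh(v,t)=1.\tag{4}$$
The function $\varphi$ is smooth in $(A,B,u,v)$. It is nonincreasing in $u$ and $v$, and it is convex in $(u,v)$ because $h$ is concave.

At a given point, define the constant vectors
$$U=u\,\partial_u,\qquad X=\partial_x-\sqrt{2u}\,U,\qquad U'=v\,\partial_v,\qquad X'=\partial_y-\sqrt{2v}\,U'.$$
The direction $X$ raises the leader's mean while keeping its lower confidence bound $x-\sqrt{2/u}$ fixed to first order. Write $\varphi''[P,Q]$ for the Hessian applied to the vectors $P,Q$. None of the entries used below involves $\partial_x^2$ or $\partial_y^2$, so they exist everywhere.

**Lemma 8.** *(a) $\varphi''[P,Q]\ge0$ for $P\in\{X,U\}$ and $Q\in\{X',U'\}$.*

*(b) If $-\varphi_u\le1$ and $-\varphi_v\le1$, then $\varphi''[X,U]\le0$ and $\varphi''[X',U']\le0$.*

*Proof.* If $A=0$ then also $dA/dx=0$, and every entry involving $X$ or $U$ vanishes. The same holds for $B$. So in (a) we may assume $A,B>0$. In (b), by symmetry, it suffices to prove the first inequality when $A>0$.

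Write $t=\varphi$, and $\bar z=1-z$ for any $z$. Define
$$p=\frac u{u+t},\qquad q=\frac v{v+t},\qquad\lambda=Ah(u,t),\qquad s=\lambda p+\bar\lambda q,$$
$$r=\sqrt{Au}=\sqrt{\lambda/\bar p},\qquad\omega=r\bar p=\sqrt{\lambda\bar p}<1.$$
For a direction $P$, put $\alpha_P=(PA)/A$, $\nu_P=(Pu)/u$ and $n_P=-(P\varphi)/t$. Rescale $X$ by the positive number $(x-\mu)/2$. Then $(\alpha_X,\nu_X)=(1,-r)$ and $(\alpha_U,\nu_U)=(0,1)$.

The first and second differentials of $h$ are
$$dh=h\Big(\bar p\,\frac{du}u+p\,\frac{dt}t\Big),\qquad d^2h=-2hp\bar p\Big(\frac{du}u-\frac{dt}t\Big)^2.$$
Differentiating (4) once gives
$$n_U=\lambda\bar p/s\ge0,\qquad n_X=\lambda(1-\omega)/s\ge0.$$
Symmetrically, $n_{U'},n_{X'}\ge0$. Differentiating twice gives $\varphi''[P,Q]=-(t/s)(H+H')$, where
$$H=\lambda\big[\alpha_P(\bar p\nu_Q-pn_Q)+\alpha_Q(\bar p\nu_P-pn_P)-2p\bar p(\nu_P+n_P)(\nu_Q+n_Q)\big]$$
comes from the first term of (4), and $H'$ is the analogous expression for the second term.

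(a) Here $\alpha_Q=\nu_Q=0$, so
$$H=-\lambda p\,n_Q\,[\alpha_P+2\bar p(\nu_P+n_P)].$$
The bracket is positive for $P=U$. For $P=X$, the bound $s\le\lambda p+\bar\lambda=1-\omega^2$ shows that the bracket is
$$1-2\omega+\frac{2\omega^2(1-\omega)}s\ \ge\ 1-2\omega+\frac{2\omega^2}{1+\omega}=\frac{1-\omega}{1+\omega}>0.$$
Thus $H\le0$, and by symmetry $H'\le0$.

(b) Put $R=\lambda+\bar\lambda q=s+\omega^2$. For $(P,Q)=(X,U)$ we have
$$\bar p-pn_U=\frac{\bar p\bar\lambda q}s,\qquad1+n_U=\frac Rs,\qquad r-n_X=\frac{rR-\lambda}s,\qquad H'=-2\bar\lambda q\bar q\,n_Xn_U.$$
Therefore $H+H'=(\lambda\bar p/s^2)E$, where
$$E=2pR(rR-\lambda)+\bar\lambda q\,\big[s-2\lambda\bar q(1-\omega)\big].$$
We must show that $E\ge0$.

*Case $r\ge1$.* Here $rR-\lambda\ge\bar\lambda q$ and $1-\omega\le p$. So $E\ge\bar\lambda q\,(2pR+s-2\lambda p)\ge0$.

*Case $r<1$.* Since $-\varphi_u=tn_U/u$, and similarly for $v$, the hypotheses read
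$$\lambda\bar p^2\le ps,\qquad\bar\lambda\bar q^2\le qs.\tag{5}$$
By Cauchy–Schwarz,
$$(1-s)^2=(\lambda\bar p+\bar\lambda\bar q)^2\le\big(\lambda\bar p^2/p+\bar\lambda\bar q^2/q\big)\,s\le2s^2,$$
so $s\ge\sqrt2-1>1/3$. As $\lambda=r\omega$, we get $rR-\lambda=r\,(s-\omega(1-\omega))\ge0$. This handles the first term of $E$.

For the second term, $\lambda<\omega$ gives $2\lambda\bar q(1-\omega)\le2\lambda\bar\lambda\bar q$. If $q\ge1/3$, this is at most $1/3<s$. If $q<1/3$, then (5) gives $\bar\lambda\bar q\le qs/\bar q\le s/2$, so it is again at most $s$. Hence $E\ge0$. ∎

### C.3 Many challengers

Take any finite bipartite graph of players and arms, whose edges $e=(i,k)$ carry reals $\mu_e,\eta_e$. Give player $i$ a coordinate $x_i$ and arm $k$ a coordinate $y_k$. Put
$$A_e=\tfrac12(x_i-\mu_e)_+^2,\qquad B_e=\tfrac12(y_k-\eta_e)_+^2,\qquad z=(x,-y).$$
Let $\Omega$ be the set of $z$ with $A_e+B_e>0$ for every edge. For $z\in\Omega$, let $\Phi(z)$ be the value of the split program with these coefficients and one constraint per edge. Below, $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

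**Lemma 9.** *If $z,z'\in\Omega$, then $z\vee z'$ and $z\wedge z'$ lie in $\Omega$, and*
$$\Phi(z\vee z')+\Phi(z\wedge z')\le\Phi(z)+\Phi(z').$$

*Proof.* We use the cross-derivative criterion for submodularity [17], taking care over the domain.

*Step 1: smoothing.* For $\xi>0$ and $w=(u,v)$, let
$$F(z,w)=\sum_i\Big(u_i+\frac\xi{u_i}\Big)+\sum_k\Big(v_k+\frac\xi{v_k}\Big)+\sum_{e=(i,k)}\varphi_e(x_i,y_k,u_i,v_k),$$
and let $\Phi_\xi(z)=\inf_wF(z,w)$. Then $\Phi_\xi\downarrow\Phi$ as $\xi\downarrow0$, so it suffices to treat $\Phi_\xi$.

For fixed $z$, $F$ tends to infinity at the boundary of its open convex domain and at infinity. Its Hessian $F_{ww}$ is positive definite. So $F$ has a unique minimizer. By the implicit function theorem, this minimizer depends smoothly on the coefficients $A_e,B_e$. Each coefficient is a $C^1$ function of one coordinate of $z$. Hence, for distinct agents $j,l$, the mixed derivative exists, is continuous, and equals
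$$\partial_j\partial_l\Phi_\xi=F_{jl}-F_{jw}F_{ww}^{-1}F_{wl}.\tag{6}$$

*Step 2: the sign of (6).* Stationarity gives $\sum_{e\ni i}(-\partial_{u_i}\varphi_e)=1-\xi/u_i^2\le1$, and likewise at each arm. All summands are nonnegative, so Lemma 8(b) applies to every edge.

For a player $j$, let $X_j,U_j$ be its vectors $X,U$. For an arm $j$, let them be $-X',-U'$. In both cases $X_j$ is $\partial/\partial z_j$ plus a vector in $w$-space, and the $U_j$ form a basis of $w$-space. Any two distinct vectors $P,Q$ from this list satisfy $F''[P,Q]\le0$:

- For different agents on the same side, the entry is zero.
- For a player and an arm, it follows from Lemma 8(a) and the change of sign.
- For one agent, it follows from Lemma 8(b), since the terms in $\xi$ contribute a negative amount.

The matrix $G=(F''[U_j,U_l])_{j,l}$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, because $G^{-1}=\theta\sum_{n\ge0}(I-\theta G)^n$ for small $\theta>0$.

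The right side of (6) does not change when vectors of $w$-space are added to $\partial_j$ and $\partial_l$. Thus
$$\partial_j\partial_l\Phi_\xi=F''[X_j,X_l]-\sum_{j',l'}F''[X_j,U_{j'}]\,(G^{-1})_{j'l'}\,F''[U_{l'},X_l]\le0.$$

*Step 3: integration.* Raising $x_i$ or $y_k$ preserves the condition $A_e+B_e>0$. At $z\vee z'$, and also at $z\wedge z'$, each pair $(x_i,y_k)$ dominates its value at $z$ or its value at $z'$. So all four points lie in $\Omega$. Call them the corners.

Let $I=\{j:z_j>z'_j\}$ and $I'=\{j:z'_j>z_j\}$. Let $\gamma$ be the path from $0$ to $z-z\wedge z'$ that first moves the player coordinates linearly and then the arm coordinates. Define $\gamma'$ in the same way for $z'$. The two paths are supported on the disjoint sets $I$ and $I'$.

We claim that $z\wedge z'+\gamma(a)+\gamma'(b)\in\Omega$ for all $a,b\in[0,1]$. Fix an edge $(i,k)$.

- Suppose both endpoints lie in $I$, or both lie in $I'$. At every moment either $y_k$ is still at its larger value or $x_i$ has reached its larger value. So $(x_i,y_k)$ dominates its value at $z\wedge z'$ or at $z\vee z'$.
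- Otherwise some corner has both $x_i$ and $y_k$ at their smaller values, and $(x_i,y_k)$ dominates that corner.

This proves the claim. By Step 2, the function $(a,b)\mapsto\Phi_\xi(z\wedge z'+\gamma(a)+\gamma'(b))$ has a nonpositive mixed derivative on each of its four pieces. Integrating over $[0,1]^2$ proves the lemma. ∎

### C.4 Proof of Theorem 3

For each of $m$, $m'$, $m\vee m'$ and $m\wedge m'$, let $x_i$ and $y_k$ be the agents' means for their partners. For an unmatched arm, fix $y_k$ below all its means. By (F1), the four resulting vectors have the form $z$, $z'$, $z\vee z'$, $z\wedge z'$.

Pairs outside $m\cup m'$ are challengers in all four matchings, and we make them edges. Pairs in $m\cap m'$ are never challengers, and we omit them. Any remaining pair $e=(i,k)$ lies in exactly one of $m,m'$ and in exactly one of $m\vee m'$, $m\wedge m'$.

Suppose $e\in m\wedge m'$. In the two matchings that avoid $e$, the player has a better partner and the arm a worse one, so $B_e=0$. Represent $e$ by an edge from $i$ to a new arm of degree one, carrying the reals $(\mu_e,0)$. Give the new arm coordinate $1$ in the two matchings that contain $e$, and $0$ in the other two. This respects the lattice relations among the four vectors.

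When $e$ is a challenger, the new edge reproduces its constraint. When $e$ is matched, the edge has coefficients $(0,\frac12)$ and adds the separate cost $\min\{v+t:h(v,t)\ge2\}=8$.

If $e\in m\vee m'$, proceed symmetrically with a new player.

Each of the four matchings contains exactly $|m\setminus m'|$ of these remaining pairs. So at each of the four vectors, $\Phi$ equals the split cost of the matching plus $8|m\setminus m'|$. Lemma 9 gives the result. ∎

### C.5 Proof of Corollary 4

By (F2) and Theorem 3, $f(I)=S_{m(I)}$ is submodular on the down-sets $I$ of $\Pi$. Each value is a convex program with an explicit separation oracle. Any point with all coordinates at least $4/\Delta^2$ is feasible. The ellipsoid method [18] therefore computes, deterministically, a rational $f_0(I)$ within $\xi/2$ of $f(I)$. It takes time polynomial in the input length and $\log(1/\xi)$.

For incomparable sets $I,I'$,
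$$|I\cup I'|^2+|I\cap I'|^2-|I|^2-|I'|^2=2|I\setminus I'|\,|I'\setminus I|\ge2.$$
Hence $f_0(I)-\xi|I|^2$ is exactly submodular. A rational submodular function on the down-sets of a given poset can be minimized in polynomial time from a value oracle [18, Chapter 10]. The minimizer is within $\xi(1+|\Pi|^2)$ of optimal for $f$. Take $\xi=\varepsilon/(1+K^4)$. ∎

## D Stopping Rule

Condition on everything before Step 4 of an epoch, so that $m$ and $\mathbf N$ are fixed. Suppose $m$ is unstable, and fix a blocking pair $e$. The true means are admissible in the infima that define its index. So $C_{m,e}(\tilde\zeta,\mathbf N)$ is bounded by a sum of at most four independent variables of the form $Z=N\,D(\tilde x,x)$. We set $Z=0$ if $\tilde x$ leaves the interval of means, since the epoch is then abandoned.

Chernoff's bound gives $\mathbb P(Z\ge a)\le2e^{-a}$. Hence $\mathbb Ee^{\gamma Z}\le2/(1-\gamma)$ for $0<\gamma<1$. Take $\gamma=1-1/\beta$. By Markov's inequality, the epoch announces an unstable matching with probability at most $(2\beta)^4e^{1-\beta}\le44\beta^4e^{-\beta}$.

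Since $\beta_0\ge20$, these bounds at least halve from one epoch to the next. Since $\beta_0\le20(1+L)$, their sum is at most
$$88\beta_0^4e^{-\beta_0}\le88\cdot20^4e^{-20}\,\delta<\delta.$$
So the algorithm is $\delta$-correct. ∎

## E Sample Complexity

We prove (1) and (2) together. For (1), let $\alpha=\kappa\rho$ and $\beta^\star=CW^C$. For (2), let $\alpha=1$ and $\beta^\star=C(W|\mathcal M_\zeta|)^C$. In both cases $C$ is large.

Call an epoch *good* if every empirical mean formed in it is within $c_0\varepsilon\Delta/2$ of the truth. Each such mean uses at least $s$ fresh samples. By Chernoff's bound, an epoch with $\beta\ge\beta^\star$ is bad with conditional probability at most
$$8K^2\exp(-c\Delta^2\beta^{1/4})\le\beta^{-3}.\tag{7}$$

**Lemma 10.** *A good epoch with $\beta\ge\beta^\star$ ends with an announcement, and it uses at most $\alpha T^\star\beta+C(T^\star+K^2)\beta^{3/4}$ samples.*

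*Proof.* The rounding error is at most $1/\beta\le c_0\varepsilon\Delta/2$, so Lemma 7(a) applies to $\hat\zeta$. In particular $\mathcal M_{\hat\zeta}=\mathcal M_\zeta$.

The programs in Step 3 are solved by the ellipsoid method, and homogeneity lets us rescale the output to be feasible. Steps 2–3 therefore take $\sqrt\beta\cdot\mathrm{poly}(K,\log W,\log\beta)\le s$ operations.

Let $m^\star$ attain $T^\star$. In the setting of (2), $m^\star$ is itself a candidate, and $T_{m^\star}(\hat\zeta)\le(1+\varepsilon)T^\star$. In the setting of (1), Lemma 2 shows that the candidate $\hat m$ from Corollary 4 satisfies
$$T^G_{\hat m}(\hat\zeta)\le S_{\hat m}(\hat\zeta)\le S_{m^\star}(\hat\zeta)+\varepsilon\le\rho\,T^G_{m^\star}(\hat\zeta)+\varepsilon.$$
Lemma 7 then gives $T_{\hat m}(\hat\zeta)\le(1+\varepsilon)^3\kappa\rho\,T^\star+C\varepsilon$. In both cases,
$$\|\mathbf t\|_1\le\alpha T^\star+C\varepsilon(T^\star+1)\le\beta.$$
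So the epoch is not abandoned, and the bound on samples follows because $\varepsilon\beta=\beta^{3/4}$.

Finally, two applications of Lemma 7(a) give, for every challenger $e$,
$$C_{m,e}(\tilde\zeta,\mathbf N)\ge(1+\varepsilon)^{-2}(1+\varepsilon)^3\beta\,C_{m,e}(\hat\zeta,\mathbf t)\ge(1+\varepsilon)\beta.\tag{8}$$
Hence the algorithm stops. ∎

*Expectation.* Every epoch uses at most $C(K^2\beta+\beta^2)$ samples. The epochs with $\beta<\beta^\star$ therefore cost a polynomial in $\beta^\star$ in total.

Let $\beta'$ be the first value of $\beta$ that is at least $\beta^\star$. If that epoch is good, Lemma 10 bounds its cost. If it is bad, it contributes $O(1)$ to the expectation by (7). A later epoch is reached only when its predecessor is bad. So all later epochs together contribute at most $\sum C\beta^2(\beta/2)^{-3}=O(1)$.

Either $\beta'\le2\beta^\star$, or $\beta'=\beta_0\le L+C(1+L^{3/4})$. Since $T^\star\le CW^4$, both (1) and (2) follow. Together with Theorem 1, (2) gives $\mathbb E_\zeta[\tau_\delta]/L\to T^\star$.

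*Almost sure bound.* By the law of the iterated logarithm, almost surely every centered partial sum of $j$ rewards is $O(j^{0.6})$. All estimation errors in epoch $0$ are then $O(s^{-0.4})=O(\beta_0^{-0.3})=o(\varepsilon)$. So epoch $0$ is good for all small $\delta$, and Lemma 10 applies with $\alpha=1$.

*Computation.* An epoch draws at least $MKs$ samples. It spends at most $s$ operations on planning and $O(MK)$ on testing, so the total is $O(\tau_\delta)$. For Gaussians, the planning is rational arithmetic of polynomial bit length. The test needs only finite precision: by (8), it suffices to reject when some index is below $\beta$ and to accept when all are at least $(1+\varepsilon)\beta$. This completes the proof of Theorem 5. ∎

## F Hardness

We use the following consequence of [19, Theorem 1.1], in which the error parameter is set to $d^{-2}$.

**Theorem 11 (Svensson).** *Assume the Unique Games Conjecture and fix an integer $d\ge2$. Given a directed acyclic graph on $n$ vertices, it is NP-hard to distinguish the following two cases.*

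- *YES: deleting some set $Z$ of at most $(d^{-1}+d^{-2})n$ vertices leaves no directed path with $d$ vertices.*
- *NO: every set of at least $d^{-2}n$ vertices contains a directed path with $d+1$ vertices.*

In the NO case, [19] gives paths with $n^{1-d^{-2}}$ vertices. We may assume that $n$ is large.

### F.1 The market

For each vertex $g$ and each $j\in\{0,\dots,d+1\}$, create a *block* $(g,j)$. Its set of *states* $\Sigma$ is $\{1,2\}$ if $j=1$, $\{0,1\}$ if $j=d$, and $\{0,1,2\}$ otherwise. The block has $|\Sigma|$ players and $|\Sigma|$ arms, indexed modulo $|\Sigma|$. The player and the arm of index $0$ are called *marked*.

Let $K=M$ be the total number of players, and let $\Lambda=2K$. There are four kinds of pairs.

- *Internal pairs.* For $\sigma\in\Sigma$, player $i$ and arm $i+\sigma-1$ of the same block form a pair of type $\sigma$. Its means are $\mu=4\Lambda(1-\sigma)$ and $\eta=4\Lambda(\sigma-1)$.
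- *Probes.* For $1\le j\le d+1$, the $j$-th probe of $g$ joins the marked player of $(g,j)$ to the marked arm of $(g,j-1)$. Its means are $\mu=\eta=-1$.
- *Arc pairs.* For each arc $g\to g'$ and each $0\le j\le d-1$, join the marked player of $(g,j)$ to the marked arm of $(g',j+2)$. Both means are integers in $[-2\Lambda,-\Lambda]$.
- *Remote pairs.* All other pairs have integer means in $[-6\Lambda,-5\Lambda]$.

Each range contains more than $K$ integers, so the means can be chosen without ties. Then $\Delta=1$ and $W\le12K$. A block is *in state $\sigma$* if it is matched by its pairs of type $\sigma$.

**Lemma 12.** *The stable matchings are exactly those that put every block $(g,j)$ in a state $\sigma_{g,j}$ such that no probe and no arc pair has its player's block in state $2$ and its arm's block in state $0$.*

*Proof.* Suppose every block is in a state. An unmatched internal pair is worse for one of its members, by at least $4\Lambda$. A remote pair is worse for both, by at least $\Lambda$. A probe or an arc pair blocks exactly in the excluded case. So among such matchings, stability is equivalent to the stated condition.

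In particular, the matching with all states equal to $1$ is stable. Both members of a remote pair prefer this matching to each other. By (F1), no stable matching contains a remote pair.

Order the blocks topologically by $g$, and by decreasing $j$ within each $g$. Every probe and every arc pair has its player in an earlier block than its arm. So in a stable matching, the arms of the first block are matched within that block. By induction, the same holds for every block.

In a block of size two, both perfect matchings are states. In a block of size three, a perfect matching that is not a state uses one pair of each type. The player of the type $2$ pair and the arm of the type $0$ pair then form a pair of type $1$, which blocks. ∎

### F.2 The gap

**Lemma 13.** *In the YES case, $T^\star\le(4+17/d)\,n$. In the NO case, $T^\star\ge(1-d^{-2})(3+2\sqrt2)\,n$.*

*Proof. YES case.* For $g\in Z$, put all blocks of $g$ in state $1$. For $g\notin Z$, let $\ell(g)\in\{1,\dots,d-1\}$ be the number of vertices on a longest path that ends at $g$ and avoids $Z$. Set
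$$\sigma_{g,j}=\begin{cases}2&j<\ell(g),\\1&j=\ell(g),\\0&j>\ell(g).\end{cases}$$
These states are allowed in blocks $1$ and $d$, and no probe blocks.

Consider an arc $g\to g'$ with $\sigma_{g,j}=2$. Either $g'\in Z$, or $j+2\le\ell(g)+1\le\ell(g')$. In both cases $\sigma_{g',j+2}\ge1$. So the matching is stable.

Each probe of a vertex $g\notin Z$ has $\sigma_{g,j}=0$ or $\sigma_{g,j-1}=2$. Hence every challenger other than the probes of $Z$ has a gap of at least $\Lambda$ on some side. Allocating $4/\Lambda^2$ to every pair satisfies all these constraints, at total cost $4K^2/\Lambda^2=1$.

For each $g\in Z$, add $2$ to each of its $d+1$ probes and to each of its $d+2$ matched pairs of marked agents. Each such probe then has index at least $\frac12h(2,2)+\frac12h(2,2)=1$. For $n\ge d$,
$$T^\star\le1+(4d+6)(d^{-1}+d^{-2})\,n\le(4+17/d)\,n.$$

*NO case.* Fix any stable matching. Call a vertex $g$ *quiet* if
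$$\sigma_{g,j}\ge1\ \Longrightarrow\ \sigma_{g,j-1}=2\qquad\text{for all }1\le j\le d+1.$$
We always have $\sigma_{g,1}\ge1$, so a quiet vertex has $\sigma_{g,0}=2$.

Let $g\to g'$ be an arc with $g'$ quiet, and suppose $\sigma_{g,j}=2$ for some $j\le d-1$. Lemma 12 gives $\sigma_{g',j+2}\ge1$, and hence $\sigma_{g',j+1}=2$. A path $g_0,\dots,g_d$ of quiet vertices would therefore force $\sigma_{g_d,d}=2$, which is not a state of that block. So fewer than $d^{-2}n$ vertices are quiet.

Every other vertex has a probe with $\sigma_{g,j}\ge1$ and $\sigma_{g,j-1}\le1$. For that probe, $A_e,B_e\le\frac12$. In a feasible allocation, let the probe receive $t$ and its two leaders $u$ and $v$, and put $w=(u+v)/2$. By concavity,
$$1\le\tfrac12h(u,t)+\tfrac12h(v,t)\le h(w,t).$$
Thus $1/w+1/t\le1$, and Cauchy–Schwarz gives
$$u+v+t\ge(2w+t)(1/w+1/t)\ge(\sqrt2+1)^2=3+2\sqrt2.$$
These three pairs lie within the blocks of $g$, so the costs add over vertices. ∎

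### F.3 Proof of Theorem 6

Write $T_{\rm yes}$ and $T_{\rm no}$ for the two bounds in Lemma 13. The ratio $T_{\rm no}/T_{\rm yes}$ tends to $\rho$ as $d\to\infty$. So we can fix $d$ and $\varepsilon\in(0,1)$ with
$$(\alpha+\varepsilon)T_{\rm yes}\le(1-\varepsilon)^2\,T_{\rm no}.$$
Together with Theorem 11, this proves the first claim.

For the second claim, suppose an efficient $\alpha$-competitive algorithm exists. Build the market, and choose $\delta$ so that $L$ is a sufficiently large fixed polynomial in $K$. Simulate the algorithm for $\lfloor(1-\varepsilon)T_{\rm no}L\rfloor$ rounds, and answer YES if it has stopped.

The simulation takes polynomial time. The algorithm reads only polynomially many digits of the Gaussian rewards, and these can be generated with exponentially small error in total variation.

In the YES case, $\mathbb E[\tau_\delta]\le(1-\varepsilon)^2T_{\rm no}L$. By Markov's inequality, the algorithm stops in time with probability at least $\varepsilon$.

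In the NO case, $T_{\rm no}\le T^\star\le4K^2$. By Theorem 1, it stops in time with probability at most
$$\delta+K^K(1+4K^2L)^{K^2}e^{-c\varepsilon^2L}\le\varepsilon/4.$$
A constant number of repetitions separates the two cases with bounded error. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
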